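# Data-driven minimization of closed-loop nonlinearity measures of polynomial systems by regular output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinearity measures are meant to tell how far feedback can linearize a plant and whether a linear controller is adequate. We determine the smallest closed-loop measure for discrete-time polynomial plants that may be unstable and are known only through noisy data. We assume a compact operation set, disturbances on all states, and a performance output that, together with the disturbances, bounds state and input in the $\ell_2$ sense. Controllers are regular, i.e., continuously differentiable and invertible in the reference. Nonlinear controllers with several inputs also obey a sign condition. For a given stably left-invertible finite impulse response model, we construct semidefinite programs that converge to the optimum over all such linear, respectively nonlinear, output-feedback controllers, including time-varying controllers of unbounded order. For square minimum-phase plants, the limit is optimal over the linear model as well. The same programs solve the robust $H_\infty$ tracking problem for tracking gains below one. For linear controllers, the optimum equals a worst-case least-squares prediction error.

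**Index Terms.** Data-driven control, nonlinearity measures, output feedback, polynomial dynamical systems.

## I. Introduction

Many nonlinear plants are operated by linear controllers. Before designing one, an engineer would like to know how well any linear controller can perform and how much a nonlinear one would gain. Nonlinearity measures (NLMs) were developed for this purpose. The distance to a set of linear systems is used in [2] to quantify the linearizing effect of feedback, and [3], [4] turn it into a tool for modelling and design. Closed-loop nonlinearity is estimated in [5] and [6]. To our knowledge, its smallest value over all controllers has not been characterized.

Martin and Allgöwer [1] derive guaranteed upper bounds on the NLMs of an unidentified polynomial system from noisy data. Their conditions are sufficient and concern a stable open loop, so the controller has to be designed in a second step. They also ask how to measure the nonlinearity of an unstable system, and suggest a one-step residual of the state equation.

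Direct designs by semidefinite programming (SDP) are surveyed in [7]. Examples are state feedback for polynomial systems [8] and locally stabilizing output feedback from noise-free data [9]. These designs rest on sufficient conditions. The obstacle to optimality is that the usual conditions for robust output feedback are nonconvex even for linear plants [10]. For nonlinear plants, the classical exact solution requires dynamic programming on an infinite-dimensional information state [11].

We show that this obstacle disappears if the quantity to be minimized is the NLM of the closed loop. Throughout, the operation set is compact, the detectability condition in Assumption 1 holds, and the controllers are those of Definitions 2 and 3. The plant need not be stable, and its state need not be measured online.

First, Theorem 11 gives SDPs that converge to the least relative distance between the closed loop and a given left-invertible finite impulse response (FIR) model. One version covers the linear controllers and one the nonlinear controllers. The controller, storage function and multipliers are optimized jointly over the exact set of plants that explain the data. For square minimum-phase plants, the limit is the least closed-loop NLM itself. Second, Theorem 8 replaces any controller by a time-invariant one with memory $N$, at a loss of $O(1/N)$ in the squared gains. Third, Corollary 14 transfers these results to robust $H_\infty$ tracking with tracking gain below one. Fourth, Theorem 16 identifies the optimum over linear controllers with a worst-case prediction error. This yields finite certificates of infeasibility and a Bode-type bound on the linearizing effect.

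Several ingredients are known. Computing the reference that would have produced a given plant trajectory is the idea of unfalsified control [12] and virtual reference tuning [13]. Plant inverses are learned for control in [14], and [15] recasts the stabilization of a known linear plant as a filtering problem. Averaging over time shifts is used for linear plants in [16], and Lyapunov functions are built from finite sums in [17]. Our contribution is the asymptotically lossless synthesis for uncertain nonlinear plants, together with its memory bound and its dual.

Section II sets up the problem. Section III represents controllers by filters with finite memory, and Section IV derives the SDPs. Section V treats tracking and the choice of the model. Section VI studies the limits of linear controllers.

## II. Problem formulation

### A. Notation

The Euclidean norm is $|\cdot|$, the spectral norm of a matrix is $\|\cdot\|$, and $\operatorname{He}(A)=A+A^T$. Signals vanish for $t<0$ unless they are called stationary. We write $\|v\|_\tau^2=\sum_{t=0}^\tau|v(t)|^2$, and $q^{-1}$ is the backward shift.

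A sum-of-squares (SOS) matrix has the form $A^TA$ for a polynomial matrix $A$. For $\mathbb S=\{v:\chi_j(v)\ge0\ \forall j\}$ with finitely many polynomials $\chi_j$, let $\mathcal Q_n(\mathbb S)$ contain all matrices $\Theta_0+\sum_j\chi_j\Theta_j$ with SOS matrices $\Theta_j$ of degree at most $2n$. Membership in $\mathcal Q_n(\mathbb S)$ is an SDP constraint. Set $\mathcal Q(\mathbb S)=\bigcup_n\mathcal Q_n(\mathbb S)$.

We use the matrix Positivstellensatz of [18]: *if $\varrho^2-|v|^2\in\mathcal Q(\mathbb S)$ for some $\varrho$, then every symmetric polynomial matrix that is positive definite on $\mathbb S$ belongs to $\mathcal Q(\mathbb S)$.* We add a redundant ball constraint to the description of each compact set below. The hypothesis then holds for these sets and their products.

### B. Plant and data

With $\xi=(x,u)\in\mathbb R^{n_x}\times\mathbb R^{n_u}$, consider

$$
\begin{aligned}
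x(t)&=Fz(\xi(t-1))+d(t),\\
y(t)&=h(x(t)),\qquad p(t)=g(\xi(t),F).
\end{aligned}\tag{1}
$$

Here $y$ is the measurement, $p\in\mathbb R^{n_p}$ is the performance output, and $d$ is a disturbance. The polynomial vectors $z,h,g$ are known and satisfy $z(0)=0$, $h(0)=0$ and $g(0,\cdot)=0$. The initial state is $x(0)=d(0)$. Measurement noise can be modelled by additional states with zero rows in $F$. We abbreviate $w=(y,u)$.

As in [1], the true coefficients $F^*$ are known only through offline samples $(\tilde x_i^+,\tilde\xi_i)$ with noise in known ellipsoids $\mathcal D_i$. Thus they belong to

$$
\Sigma=\{F:\tilde x_i^+-Fz(\tilde\xi_i)\in\mathcal D_i,\ i=1,\dots,S\}.\tag{2}
$$

We suppose that $[z(\tilde\xi_1)\ \cdots\ z(\tilde\xi_S)]$ has full row rank, so that $\Sigma$ is compact. Any other nonempty compact set given by finitely many polynomial inequalities may replace (2).

The operation set $\mathbb P\subset\mathbb R^{n_x+n_u}$ is compact, is given by finitely many polynomial inequalities, and contains the closed ball of some radius $\rho>0$ around the origin. It need not be invariant. A *trajectory* is a tuple

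$$(F,\xi(0),\dots,\xi(\tau))\in\Sigma\times\mathbb P^{\tau+1}.$$

Since $d$ acts on all states, every such tuple solves (1) for exactly one $d$.

**Assumption 1 (Detectability from $p$).** There is $c>0$ such that all trajectories satisfy

$$
\|\xi\|_\tau^2\le c^2\left(\|p\|_\tau^2+\|d\|_\tau^2\right).\tag{3}
$$

The choice $p=(x,u)$ satisfies (3) with $c=1$ for every plant. In the *square* case $n_p=n_u$, the typical choice of $p$ is the undisturbed output advanced by the relative degree, e.g., $p=h(Fz(\xi))$. Then (3) says that the inverse plant has finite gain, which is what we mean by *minimum phase*.

### C. NLM of the closed loop

A controller with reference $r(t)\in\mathbb R^{n_u}$ is a sequence of maps

$$
u(t)=\kappa_t\big(r(0),\dots,r(t),y(0),\dots,y(t)\big).\tag{4}
$$

**Definition 2 (Regular controller).** Controller (4) is regular if every $\kappa_t$ is $C^1$ and vanishes at zero, and $r(t)\mapsto u(t)$ is a diffeomorphism of $\mathbb R^{n_u}$ for all values of the other arguments. It is linear if every $\kappa_t$ is linear.

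Regularity is the usual requirement in feedback linearization. It prevents a controller from making the loop linear by disconnecting the reference. It does not restrict the order or the dependence on time.

Fix $F_0\in\Sigma$ and let $D=\partial_ug(0,F_0)$.

**Definition 3 (Closed-loop NLM).** Let $G$ be a stable causal linear time-invariant (LTI) model with feedthrough $G_0$, and let $0\le\gamma<1$ and $\eta\ge0$. A regular controller *attains* $(\gamma,\eta)$ with $G$ if

$$
\|p-Gr\|_\tau^2\le\gamma^2\|p\|_\tau^2+\eta^2\|d\|_\tau^2\tag{5}
$$

for all $F\in\Sigma$, $r$, $d$ and $\tau$ for which $\xi(0),\dots,\xi(\tau)\in\mathbb P$, and if the sign condition

$$
\operatorname{He}\big(G_0^TD\,\partial_{r(t)}\kappa_t\big)\succ0\tag{6}
$$

holds for all $t$ and all arguments.

Let $\Phi_{\rm nl}(G)$ be the infimum of all $\gamma$ attained with $G$ for some $\eta$. Let $\Phi_{\rm lin}(G)$ be the same infimum over linear controllers. Empty infima are set to one. Finally,

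$$\Phi_{\rm lin}=\inf_G\Phi_{\rm lin}(G),\qquad \Phi_{\rm nl}=\inf_G\Phi_{\rm nl}(G).$$

Lemma 6 shows that (6) follows from (5) if the controller is linear or $n_u=1$. Hence it restricts only nonlinear controllers with several inputs.

For $u=r$ and $d=0$, inequality (5) defines the inverse multiplicative output error NLM of [1], [4]. Thus $\Phi_{\rm lin}$ is the nonlinearity that linear feedback cannot be guaranteed to remove. Since it is defined for unstable plants, it offers an input-output answer to the question in [1, Sec. V-A]. A value below one also guarantees stability.

**Proposition 4 (Closed-loop stability).** Let Assumption 1 hold and let a controller attain $(\gamma,\eta)$ with $G$. If

$$B:=\frac{c}{1-\gamma}\big(\|Gr\|_{\ell_2}+(1+\eta)\|d\|_{\ell_2}\big)<\rho,$$

then, for every $F\in\Sigma$, the closed loop stays in $\mathbb P$ and $\|\xi\|_{\ell_2}\le B$.

*Proof.* Fix $\tau$ and let $\xi_\alpha$ be the response to $(\alpha r,\alpha d)$ for $0\le\alpha\le1$. If $\|\xi_\alpha\|_\tau\le\rho$, then the response lies in $\mathbb P$ up to time $\tau$, and (3), (5) give $\|\xi_\alpha\|_\tau\le B$. The continuous function $\alpha\mapsto\|\xi_\alpha\|_\tau$ starts at zero and avoids $(B,\rho]$. Hence it never exceeds $B$. ∎

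## III. Representation of controllers by filters

The closed-loop response depends on the controller in a complicated way. However, the set of plant trajectories that occur in (5) is the same for all regular controllers.

A *filter* is a sequence $k=(k_t)$ of $C^1$ maps into $\mathbb R^{n_u}$ that vanish at zero. We write $k(w)(t)=k_t(w(0),\dots,w(t))$ and set $E=D^TG_0$.

**Lemma 5 (Controllers as filters).** Solving (4) for $r$ gives a bijection between regular controllers and filters for which each $u(t)\mapsto k_t$ is a diffeomorphism. Linear controllers correspond to linear filters. Conditions (5) and (6) are equivalent, respectively, to

$$
\|p-Gk(w)\|_\tau^2\le\gamma^2\|p\|_\tau^2+\eta^2\|d\|_\tau^2\quad\text{for all trajectories}\tag{7}
$$

and

$$
\operatorname{He}\big(E\,\partial_{u(t)}k_t\big)\succ0.\tag{8}
$$

*Proof.* Solve recursively for $r(0),r(1),\dots$, or conversely for $u(0),u(1),\dots$. The implicit function theorem gives $C^1$ maps with $\partial_{u(t)}k_t=(\partial_{r(t)}\kappa_t)^{-1}$. Hence the matrices in (6) and (8) are congruent. Every closed-loop response in $\mathbb P$ is a trajectory with $r=k(w)$. Conversely, every trajectory is the closed-loop response to its own $d$ and to $r=k(w)$. ∎

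Conditions (7) and (8) are convex in $k$. The next two lemmas take care of invertibility.

**Lemma 6 (Sign condition).** Let Assumption 1 hold. If a filter satisfies (7) for $\tau=t$ and some $\gamma<1$, then (8) holds at $w=0$. Consequently, (5) implies (6) for a regular controller that is linear or has $n_u=1$.

*Proof.* Take $F=F_0$, $\xi(s)=0$ for $s<t$, and $\xi(t)=(0,\epsilon v)$ with $v\neq0$. Then $d=0$. Let $J=\partial_{u(t)}k_t(0)$. As $\epsilon\to0$, conditions (3) and (7) give $|v|\le c|Dv|$ and $|Dv-G_0Jv|\le\gamma|Dv|$. Therefore

$$v^TEJv\ge(1-\gamma)|Dv|^2>0.$$

For a linear filter, $\partial_{u(t)}k_t$ does not depend on $w$. For a regular controller with $n_u=1$, it is a continuous nonvanishing scalar and keeps its sign. ∎

Choose $0<R_0<R$ such that $|h(x)|,|u|\le R_0$ on $\mathbb P$, and let $\mathbb B=\{(y,u):|y|^2\le R^2,\ |u|^2\le R^2\}$. A *filter with memory $N$* is a single $C^1$ map $k(w_0,\dots,w_{N-1})$ with $k(0)=0$, evaluated at $w_i=w(t-i)$.

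**Lemma 7 (Realization).** Let a filter with memory $N$ satisfy (7) with $\gamma<1$, and let $\operatorname{He}(E\,\partial_{u_0}k)\succ0$ on $\mathbb B^N$. Then $(\gamma,\eta)$ is attained by a time-invariant regular controller that stores $N-1$ past samples of $w$. This controller is linear if $k$ is.

*Proof.* The matrices $E$ and $\partial_{u_0}k(0)$ are invertible. If $k$ is linear, solve $k=r(t)$ for $u(t)$ and apply Lemma 5.

Otherwise, write $k=k(u_0,\pi)$. Let $\sigma$ be a $C^1$ map that sends each block of $\pi$ into the ball of radius $R$ and fixes the ball of radius $R_0$. Let $\sigma_0$ be a compactly supported $C^1$ map that fixes the ball of radius $R$. Define

$$
\tilde k(u,\pi)=k(\sigma_0(u),\sigma(\pi))+\lambda E^{-1}\nabla\varphi(u),\qquad \varphi(u)=\max\{0,|u|^2-R_0^2\}^3 .
$$

Then $\tilde k=k$ along all trajectories. The function $\varphi$ is $C^2$ and convex, and $\nabla^2\varphi\succeq6(R^2-R_0^2)^2I$ for $|u|\ge R$.

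For $|u|\le R$, the matrix $\operatorname{He}(E\,\partial_u\tilde k)$ is uniformly positive definite by compactness. For $|u|\ge R$, the same holds if $\lambda>0$ is large, because the first term of $\tilde k$ has a bounded derivative in $u$. Thus $E\tilde k(\cdot,\pi)$ is strongly monotone and hence a diffeomorphism. Apply Lemma 5 to $\tilde k$. ∎

We call $T=\sum_{i=0}^mT_iq^{-i}$ an *admissible model* if it is stably left invertible, i.e., if there is $c_T$ with

$$
\|r\|_\tau\le c_T\|Tr\|_\tau\quad\text{for all }r,\tau.\tag{9}
$$

In the square case, $T=I$ is admissible. Proposition 15 provides an admissible model in general.

An unstable plant does not forget its past, so the memory of a controller cannot simply be truncated. Instead, we restart the filter at every time step and average the running copies.

**Theorem 8 (Finite memory suffices).** Let Assumption 1 hold, let $G=T$ be admissible, and let $\gamma<1$. Suppose that $k_0,\dots,k_{N-1}$ satisfy (8), and satisfy (7) for $\tau<N$. Then

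$$
\bar k(w)(t)=\sum_{j=0}^{N-1}\lambda_j\,k_j\big(w(t-j),\dots,w(t)\big),\qquad\lambda_j=\frac{2(N-j)}{N(N+1)},
$$

is a filter with memory $N$ that satisfies (8). For all $\tau$, it satisfies (7) with $(\gamma^2,\eta^2)$ replaced by $(\gamma^2+C/N,\ \eta^2+C/N)$, where

$$
C=(1+\beta)^2(2+\eta^2+2\eta^2c^2),\qquad\beta=3c_T\sum_{i=0}^m i\|T_i\|.
$$

It is linear if the $k_j$ are.

*Proof.* The weights are positive and sum to one, so (8) and linearity are preserved. Fix a trajectory and set

$$\Omega^2=\|p\|_\tau^2+\|d\|_\tau^2,\qquad \alpha^2=2+\eta^2+2\eta^2c^2,\qquad Z=N(N+1)/2 .$$

For each integer $s\le\tau$, define $r^s(t)=k_{t-s}(w(s),\dots,w(t))$ for $s\le t\le\min\{\tau,s+N-1\}$, and $r^s(t)=0$ otherwise.

Let $1\le\ell\le N$ and $b=\min\{\tau,s+\ell-1\}$. The segment $\xi(s),\dots,\xi(b)$ is itself a trajectory, with disturbance $x(s),d(s+1),\dots,d(b)$. Hence

$$
\sum_{t=s}^b|p(t)-(Tr^s)(t)|^2\le\eta^2|x(s)|^2+\sum_{t=s}^b\big(\gamma^2|p(t)|^2+\eta^2|d(t)|^2\big).\tag{10}
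$$

Sum (10) over $s$ and $\ell$ and divide by $Z$. A pair $(s,t)$ with $t-s=j$ occurs $N-j$ times and therefore receives the weight $\lambda_j$. For $v(t)=\sum_{j<N}\lambda_j(Tr^{t-j})(t)$, Jensen's inequality and (3) yield

$$
\|p-v\|_\tau^2\le\gamma^2\|p\|_\tau^2+\eta^2\|d\|_\tau^2+\frac{2\eta^2c^2}{N}\Omega^2\le\alpha^2\Omega^2.\tag{11}
$$

It remains to compare $v$ with $T\bar k(w)$. With $\lambda_j=0$ for $j\ge N$,

$$
(T\bar k(w)-v)(t)=\sum_{i=0}^mT_i\sum_{s\le t-i}(\lambda_{t-i-s}-\lambda_{t-s})\,r^s(t-i).
$$

Each inner sum has at most $N$ nonzero terms, with coefficients of modulus at most $i/Z$. Apply (9) on each window, and then (10) with $\ell=N$. This gives

$$
\sum_s\|r^s\|_\tau^2\le2c_T^2\big(2N\|p\|_\tau^2+N\eta^2\|d\|_\tau^2+\eta^2\|x\|_\tau^2\big)\le2Nc_T^2\alpha^2\Omega^2 .
$$

By the Cauchy–Schwarz inequality,

$$
\|T\bar k(w)-v\|_\tau\le\frac{\sqrt2\,N}{Z}\,c_T\alpha\Omega\sum_i i\|T_i\|\le\frac{\beta\alpha\Omega}{N}.
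$$

Together with (11), the excess in (7) is at most $\big(2\eta^2c^2+(2\beta+\beta^2)\alpha^2\big)\Omega^2/N\le C\Omega^2/N$. ∎

By Lemma 7, time variation and infinite memory therefore do not improve the infimum. For given $T$ and $\eta$, the constant $C$ depends on the plant and the data only through $c$.

## IV. Data-driven inference on the least closed-loop NLM

We now turn (7) into an SDP without loss in the limit. Let $\xi_i=(x_i,u_i)$ be an indeterminate that stands for $\xi(t-i)$. For a polynomial $V$, let $V^-$ be obtained by replacing each $\xi_i$ with $\xi_{i+1}$. A polynomial in the $\xi_i$ and $F$ is *of second order* if all its monomials have degree at least two in the $\xi_i$.

**Lemma 9 (Polynomial storage function).** Let $s(\xi_0,\dots,\xi_M,F)$ be of second order, and let $\epsilon>0$. Suppose that all trajectories satisfy

$$
\sum_{t=0}^\tau s\big(\xi(t),\dots,\xi(t-M),F\big)\ge\epsilon\|\xi\|_\tau^2.\tag{12}
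$$

Then there are $L>M$, $\epsilon'>0$ and a polynomial $V(\xi_0,\dots,\xi_{L-1},F)$ of second order such that, on $\mathbb P^{L+1}\times\Sigma$,

$$
V\ge\epsilon'\sum_{i<L}|\xi_i|^2,\qquad s-V+V^-\ge\epsilon'\sum_{i\le L}|\xi_i|^2.
$$

*Proof.* Let $A_\ell$ be the left-hand side of (12) for the trajectory $\xi(0)=\xi_{\ell-1},\dots,\xi(\ell-1)=\xi_0$, and let $A_0=0$. Then $A_\ell$ is of second order and $A_\ell\ge\epsilon\sum_{i<\ell}|\xi_i|^2$. Moreover, $A_\ell-A_{\ell-1}^-=s_\ell$, where $s_\ell$ is $s$ with $\xi_i=0$ for $i\ge\ell$. In particular, $s_\ell=s$ for $\ell>M$.

For $U=\sum_{\ell=1}^LA_\ell$, summation over $\ell=1,\dots,L+1$ gives

$$
\begin{aligned}
(L+1)s-U+U^-&=A_{L+1}+\sum_{\ell=1}^M(s-s_\ell)\\
&\ge\epsilon\sum_{i\le L}|\xi_i|^2-C_0\sum_{i\le M}|\xi_i|^2 .
\end{aligned}\tag{13}
$$

The constant $C_0>0$ exists by compactness, since $s$ is of second order. It does not depend on $L$.

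Choose $L$ with $\epsilon(L-M)/2\ge C_0(M+1)$, and set

$$b_i=\min\{C_0(i+1),\ \epsilon(L-i)/2\},\qquad W=\sum_{i=0}^{L-1}b_i|\xi_i|^2 .$$

Since $b_{-1}=b_L=0$, we have $W-W^-=\sum_{i=0}^L(b_i-b_{i-1})|\xi_i|^2$. These increments equal $C_0$ for $i\le M$ and are never below $-\epsilon/2$. Adding $W-W^-$ to (13) proves the second claim for

$$V=\frac{U-W}{L+1},\qquad \epsilon'=\frac{\epsilon}{2(L+1)}.$$

The first claim follows from $U\ge\epsilon\sum_{i<L}(L-i)|\xi_i|^2$ and $b_i\le\epsilon(L-i)/2$. ∎

Both polynomials in Lemma 9 vanish at the origin, so the Positivstellensatz does not apply directly. A Finsler argument resolves this.

**Lemma 10 (SOS certificate).** Let $v=(\xi_0,\dots,\xi_{j-1})$. If $\psi(v,F)$ is of second order and $\psi\ge\epsilon|v|^2$ on $\mathbb P^j\times\Sigma$ for some $\epsilon>0$, then $\psi\in\mathcal Q(\mathbb P^j\times\Sigma)$.

*Proof.* Write $\psi=v^T\Gamma(v,F)v$ with a symmetric polynomial matrix $\Gamma$. Since the origin is interior to $\mathbb P^j$, we have $\Gamma(0,F)\succeq\epsilon I$ on $\Sigma$. We claim that

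$$\Gamma_\lambda=\Gamma+\lambda(|v|^2I-vv^T)$$

is positive definite on $\mathbb P^j\times\Sigma$ for large $\lambda$. Otherwise, compactness yields a point $(v,F)$ and a unit vector $a$ with $a^T\Gamma(v,F)a\le0$ and $|v|^2=(a^Tv)^2$. Then $v=0$ or $a=\pm v/|v|$. In both cases $a^T\Gamma(v,F)a\ge\epsilon$, a contradiction.

By [18], $\Gamma_\lambda\in\mathcal Q(\mathbb P^j\times\Sigma)$. The claim follows from $\psi=v^T\Gamma_\lambda v$. ∎

Fix an admissible model $T$ and let $E=D^TT_0$. At level $n\ge1$, the decision variables are:

- the nonnegative scalars $\gamma^2$ and $\eta^2$;
- a polynomial vector $k(w_0,\dots,w_n)$ with $k(0)=0$, of degree at most one in the *linear version* and at most $n$ in the *nonlinear version*;
- a polynomial $V(\xi_0,\dots,\xi_{n+m-1},F)$ of degree at most $2n$ with $V(0,\cdot)=0$.

Substituting $w_i=(h(x_i),u_i)$, define

$$
p=g(\xi_0,F),\qquad d=x_0-Fz(\xi_1),\qquad e=p-\sum_{i=0}^mT_i\,k(w_i,\dots,w_{i+n}).
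$$

With $\mathbb S_n=\mathbb P^{n+m+1}\times\Sigma$, the constraints are

$$
V\in\mathcal Q_n(\mathbb S_n),\tag{14a}
$$

$$
\begin{bmatrix}\gamma^2|p|^2+\eta^2|d|^2-V+V^-&e^T\\ e&I\end{bmatrix}\in\mathcal Q_n(\mathbb S_n),\tag{14b}
$$

$$
\operatorname{He}(E\,\partial_{u_0}k)-\tfrac1nI\in\mathcal Q_n(\mathbb B^{n+1}).\tag{14c}
$$

In (14c), the $w_i$ are independent indeterminates. All three expressions are affine in the decision variables, so (14) is an SDP. Let $\gamma_n$ be the infimum of its feasible $\gamma$, capped at one.

**Theorem 11 (Asymptotically lossless synthesis).** Let Assumption 1 hold and let $T$ be admissible. The following statements hold for linear controllers with the linear version of (14), and for all regular controllers with the nonlinear version. Write $\Phi$ for $\Phi_{\rm lin}$ or $\Phi_{\rm nl}$ accordingly.

1. Every solution of (14) with $\gamma<1$ yields a time-invariant controller that stores $n$ past samples of $w$ and attains $(\gamma,\eta)$ with $T$.
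2. Suppose that some controller attains $(\gamma_0,\eta_0)$ with $T$ in the sense of Definition 3. Then, for any $\gamma>\gamma_0$ and $\eta>\eta_0$, (14) is feasible for all sufficiently large $n$.
3. The sequence $\gamma_n$ is nonincreasing and converges to $\Phi(T)$.
4. If $n_p=n_u$, then $\Phi(I)=\Phi$. Thus, for $T=I$, the limit is optimal over the controller and the linear model jointly.

*Proof.* 1) By the Schur complement, (14b) implies

$$V-V^-\le\gamma^2|p|^2+\eta^2|d|^2-|e|^2\quad\text{on }\mathbb S_n .$$

Sum this inequality along a trajectory. The initial storage is $V(0,F)=0$, and the final storage is nonnegative by (14a). Hence (7) holds. By (14c), Lemma 7 applies.

2) Let $\Omega^2=\|p\|_\tau^2+\|d\|_\tau^2$. For large $N$, Lemma 5 and Theorem 8 provide a filter $\bar k$ with memory $N$ that satisfies (8) and, for some $\epsilon>0$ and all trajectories,

$$
\|p-T\bar k(w)\|_\tau^2\le\gamma^2\|p\|_\tau^2+\eta^2\|d\|_\tau^2-2\epsilon\Omega^2.\tag{15}
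$$

In the linear case, set $k=\bar k$. Otherwise, the $C^1$ Weierstrass theorem gives, for any $\delta>0$, a polynomial $k$ with $k(0)=0$ whose derivative is within $\delta$ of that of $\bar k$ on $\mathbb B^N$. Since $\mathbb B^N$ is convex,

$$|k-\bar k|\le\delta\,|(w_0,\dots,w_{N-1})|\quad\text{on }\mathbb B^N.$$

On $\mathbb P$, $|w|$ is bounded by a multiple of $|\xi|$. By (3), $\|Tk(w)-T\bar k(w)\|_\tau\le C_1\delta\Omega$ with $C_1$ independent of $\delta$ and of the trajectory. By (15), $\|p-T\bar k(w)\|_\tau\le(\gamma+\eta)\Omega$. Hence, for small $\delta$, the filter $k$ satisfies (15) with $\epsilon$ in place of $2\epsilon$, and $\operatorname{He}(E\,\partial_{u_0}k)\succ0$ on $\mathbb B^N$.

The polynomials $p,d,e$ vanish when all $\xi_i$ do. Therefore

$$
s=\gamma^2|p|^2+\eta^2|d|^2-|e|^2\tag{16}
$$

is of second order. By (3), it satisfies (12) with the constant $\epsilon/c^2$. Lemmas 9 and 10 yield a polynomial $V$ such that $V$ and $s-V+V^-$ belong to $\mathcal Q_n(\mathbb S_n)$ for all large $n$. The matrix in (14b) equals

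$$
\begin{bmatrix}s-V+V^-&0\\0&0\end{bmatrix}+\begin{bmatrix}e&I\end{bmatrix}^T\begin{bmatrix}e&I\end{bmatrix}.
$$

This proves (14a) and (14b) for large $n$. Finally, $\operatorname{He}(E\,\partial_{u_0}k)-\epsilon_1I\succ0$ on $\mathbb B^N$ for some $\epsilon_1>0$. By [18], (14c) holds for large $n$.

3) A solution at level $n$ is a solution at level $n+1$. Now combine 1) and 2).

4) Let a controller with filter $k$ attain $(\gamma,\eta)$ with some model $G$. By (8), the square matrix $G_0$ is invertible. The filter $k'=G\circ k$ depends on $u(t)$ only through $G_0k_t$, so it is a diffeomorphism in $u(t)$. Conditions (7) and (8) for $(k',I)$ coincide with those for $(k,G)$, and $k'$ is linear if $k$ is. By Lemma 5, $(\gamma,\eta)$ is attained with the model $I$. ∎

The usual product of storage function and controller is absent from (14) because the argument of $V$ is a window of plant signals. Its update is a shift, whatever the controller is. The resulting procedure is as follows.

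**Algorithm 12 (Data-driven output-feedback design).**

1. Form $\Sigma$ from (2). Choose $T=I$ if $n_p=n_u$, and an admissible $T$ otherwise.
2. Minimize $\gamma^2$ subject to (14), in the linear or the nonlinear version. Increase $n$ to improve the value.
3. If a solution has $\gamma<1$, determine $u(t)$ online from $k(w)(t)=r(t)$, using $\tilde k$ from Lemma 7 in the nonlinear case.

The difference between the limits of the two versions is exactly the benefit of nonlinear over linear control within Definition 3. The limits also approach those of the true plant as the data become more informative.

**Corollary 13 (Asymptotic consistency).** Let $\Sigma_1\supseteq\Sigma_2\supseteq\cdots$ be sets of the form (2) that contain $F^*$ and whose diameters tend to zero. Let Assumption 1 hold on $\Sigma_1$ and let $T$ be admissible. Then $\Phi_{\rm lin}(T)$ for $\Sigma_S$ converges to its value for $\{F^*\}$ as $S\to\infty$. If $n_u=1$, the same holds for $\Phi_{\rm nl}(T)$.

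*Proof.* By Lemma 6, condition (6) can be ignored. The value for $\Sigma_S$ is then at least that for $\{F^*\}$.

Let $\gamma<1$ exceed the latter value. The proof of Theorem 11 and Lemma 7 give a regular controller whose polynomial (16) satisfies (12) at $F=F^*$. Since $s$ is of second order,

$$|s(\cdot,F)-s(\cdot,F^*)|\le C_2\|F-F^*\|\sum_{i\le M}|\xi_i|^2\quad\text{on }\mathbb P^{M+1}\times\Sigma_1 .$$

For large $S$, the sum in (12) is therefore nonnegative for all $F\in\Sigma_S$. This is (7). ∎

## V. Determining optimal tracking controllers and models

In (5), the error is normalized by the plant output. Tracking specifications normalize it by the desired response instead:

$$
\|p-Tr\|_\tau^2\le\gamma^2\|Tr\|_\tau^2+\mu^2\|d\|_\tau^2.\tag{17}
$$

For $T=I$, this is the robust $H_\infty$ tracking problem with exogenous inputs $r$ and $d$. The range $\gamma<1$ is the one in which the loop follows the reference better than $p=0$ would.

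**Corollary 14 (Robust $H_\infty$ tracking).** Let Assumption 1 hold, let $T$ be admissible, and let $\gamma<1$ and $\theta=1-\gamma^2$. A regular controller with filter $k$ satisfies (6), and satisfies (17) for all $F\in\Sigma$ and all responses in $\mathbb P$, if and only if the controller with filter $\theta k$ attains $(\gamma,\mu\sqrt\theta)$ with $T$. Hence statements 1) and 2) of Theorem 11 carry over to (17).

A linear controller that satisfies (17) is automatically regular and satisfies (6).

*Proof.* Expanding both sides verifies the Apollonius identity

$$
\|p-\theta v\|_\tau^2-\gamma^2\|p\|_\tau^2=\theta\big(\|p-v\|_\tau^2-\gamma^2\|v\|_\tau^2\big).
$$

Take $v=Tk(w)$ and use the correspondence of Lemma 5. The factor $\theta>0$ does not affect (8).

Now let a linear controller satisfy (17), and suppose that $(\partial_{r(t)}\kappa_t)a=0$. Apply $d=0$ and a reference that vanishes before $t$ and equals $a$ at $t$. Then $\xi=0$ up to time $t$, and (17) gives $|T_0a|\le\gamma|T_0a|$. By (9), $a=0$. Thus the controller is regular, and Lemma 6 applied to $\theta k$ gives (6). ∎

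The linear version of (14) thus competes with every causal linear controller for (17).

If $n_p>n_u$, the model can no longer be absorbed into the filter. This case includes $p=(x,u)$, which requires no minimum-phase property. For linear controllers, the Jacobian linearization supplies a model that loses at most a factor of three.

**Proposition 15 (Choice of the model).** Let Assumption 1 hold. Let $P_J$ be the transfer matrix from $u$ to $p$ of (1), linearized at the origin for $F=F_0$. Let $P_J=T_JU_J^{-1}$ be a right coprime factorization over the polynomials in $q^{-1}$. Then $T_J$ is admissible and

$$
\frac{\Phi_{\rm lin}(T_J)}{2+\Phi_{\rm lin}(T_J)}\le\Phi_{\rm lin}\le\Phi_{\rm lin}(T_J).
$$

*Proof.* Since $P_J$ is causal and the factors are coprime, the constant coefficient of $U_J$ is invertible. Letting the input amplitude tend to zero on a fixed horizon in (3) gives $\|u\|_\tau\le c\|P_Ju\|_\tau$. Hence $\|U_Jv\|_\tau\le c\|T_Jv\|_\tau$, and a polynomial Bézout identity yields (9). The upper bound on $\Phi_{\rm lin}$ holds by definition.

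Let a linear controller with filter $k$ attain $(\gamma,\eta)$ with a model $G$. For $F=F_0$ and $d=0$, the linearized closed loop has the form $u=Yr$, where $Y$ is causal and linear with invertible diagonal blocks. Set $Q=U_J^{-1}Y$. Linearizing (5) gives $\|T_JQr-Gr\|_\tau\le\gamma\|T_JQr\|_\tau$ for all $r$, and thus

$$
\|T_JQr-Gr\|_\tau\le\frac{\gamma}{1-\gamma}\|Gr\|_\tau .
$$

Along any trajectory, (7) implies $\|Gk(w)\|_\tau\le(1+\gamma)\|p\|_\tau+\eta\|d\|_\tau$. The triangle inequality yields

$$
\|p-T_JQk(w)\|_\tau\le\frac{2\gamma}{1-\gamma}\|p\|_\tau+\frac{\eta}{1-\gamma}\|d\|_\tau .
$$

The filter $Qk$ belongs to a regular linear controller. By Young's inequality and Lemmas 5 and 6, $\Phi_{\rm lin}(T_J)\le2\gamma/(1-\gamma)$. This bound is trivial if its right-hand side is at least one. Solve for $\gamma$ and take the infimum. ∎

## VI. Further investigation of linear controllers

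### A. Characterization by prediction errors

The SDPs approach the optimum from above. For linear controllers, matching lower bounds require only least squares.

An *experiment* $\mathcal E$ is a finite family of trajectories with positive weights. Their lengths and their matrices $F\in\Sigma$ may differ. Let $\langle\cdot\rangle$ denote the weighted sum over the family, and define the prediction error

$$
\Lambda(\mathcal E)=\min_K\big\langle\|p-TKw\|_\tau^2\big\rangle .
$$

Here $K=\sum_{j\ge0}K_jq^{-j}$ ranges over all causal convolutions. Only finitely many coefficients enter.

**Theorem 16 (Duality).** Let Assumption 1 hold, let $T$ be admissible, and let $0\le\gamma<1$ and $\eta\ge0$. The following statements are equivalent.

1. Every $(\gamma',\eta')$ with $\gamma<\gamma'<1$ and $\eta'>\eta$ is attained with $T$ by a linear controller.
2. Every experiment satisfies $\Lambda(\mathcal E)\le\gamma^2\langle\|p\|_\tau^2\rangle+\eta^2\langle\|d\|_\tau^2\rangle$.

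In particular,

$$
\Phi_{\rm lin}(T)^2=\inf_{\eta\ge0}\ \sup_{\mathcal E}\ \frac{\Lambda(\mathcal E)-\eta^2\langle\|d\|_\tau^2\rangle}{\langle\|p\|_\tau^2\rangle},\tag{18}
$$

where the supremum is over experiments with nonzero denominator.

*Proof.* Suppose 1). Theorem 8 gives an FIR filter that satisfies (7) with $(\gamma'^2+C/N,\ \eta'^2+C/N)$. Sum over the experiment, let $N\to\infty$, and then let $(\gamma',\eta')\to(\gamma,\eta)$. This proves 2).

Suppose 2) and fix $N$. For a trajectory $\omega$ with $\tau<N$, the function

$$
\phi_\omega(K)=\|p-TKw\|_\tau^2-\gamma^2\|p\|_\tau^2-\eta^2\|d\|_\tau^2
$$

is convex and quadratic in $(K_0,\dots,K_{N-1})$. Restrict $K$ to a complement of the subspace on which $TKw$ vanishes along all these trajectories. By finite dimensionality, there is a finite family $\mathcal F_0$ for which $\max_{\omega\in\mathcal F_0}\phi_\omega$ is coercive.

Let $\mathcal F\supseteq\mathcal F_0$ be finite and let $K^*$ minimize $\max_{\omega\in\mathcal F}\phi_\omega$. Some convex combination of the gradients of the active functions vanishes at $K^*$. Its positive weights define an experiment with

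$$
\max_{\omega\in\mathcal F}\phi_\omega(K^*)=\langle\phi_\omega(K^*)\rangle=\min_K\langle\phi_\omega(K)\rangle\le0 .
$$

Thus the compact sets $\{K:\phi_\omega(K)\le0\ \forall\omega\in\mathcal F\}$ have the finite intersection property. A common element satisfies (7) for all $\tau<N$, and it satisfies (8) by Lemma 6. Since $N$ is arbitrary, Theorem 8 and Lemma 7 give 1).

The supremum in (18) is at most one, by the choice $K=0$. It is nonnegative because trajectories with $d=0$ and $p\ne0$ exist. Hence (18) follows from the equivalence. ∎

For square minimum-phase plants, (18) with $T=I$ is a formula for $\Phi_{\rm lin}$. It says that linear feedback removes exactly the part of the nonlinearity that is linearly predictable from the measurements, in the worst case over experiments.

### B. A Bode-type bound

Stationary experiments give a lower bound in terms of measurable spectra.

**Corollary 17 (Limit of the linearizing effect).** Let Assumption 1 hold and let $n_p=n_u$. Let $\xi(t)$, $t\in\mathbb Z$, be a stationary process in $\mathbb P$ that solves (1) with $d=0$ for some $F\in\Sigma$. Then

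$$
\Phi_{\rm lin}^2\ \mathbb E|p(0)|^2\ge\inf_{K\text{ causal FIR}}\mathbb E|p(0)-(Kw)(0)|^2.\tag{19}
$$

Suppose in addition that $u$ and $y$ are scalar and $p=h(Fz(\xi))$. Let $\Pi$ be the density of the absolutely continuous part of the uncentered spectrum of $(y,u)$. Set $\Pi_e=\Pi_{yy}-|\Pi_{yu}|^2/\Pi_{uu}$, with $0/0=0$. Then

$$
\Phi_{\rm lin}^2\ \mathbb E\,y(0)^2\ge\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\log\Pi_e(\omega)\,d\omega\right).\tag{20}
$$

*Proof.* If $\Phi_{\rm lin}=1$, take $K=0$ in (19). Otherwise, let $\Phi_{\rm lin}<\gamma<1$. Theorem 11 gives an FIR filter $K$ that satisfies (7) with $G=I$ and some $\eta$. Apply (7) to the segment $\xi(0),\dots,\xi(\tau)$, whose only disturbance is the bounded initial state. The start-up of the filter affects finitely many bounded terms. Take expectations, divide by $\tau$, and let $\tau\to\infty$ and $\gamma\to\Phi_{\rm lin}$. This proves (19).

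In the scalar case, $p(t)=y(t+1)$. The error in (19) therefore has the form $A(q^{-1})y(t+1)-B(q^{-1})u(t)$ with polynomials $A,B$ and $A(0)=1$. Completing the square shows that its spectral density is at least $|A|^2\Pi_e$. Jensen's inequality, together with $\int_{-\pi}^\pi\log|A(e^{-i\omega})|\,d\omega\ge0$, gives (20). ∎

The last step is the classical Szegő–Kolmogorov argument. The function $\Pi_e$ is the distortion spectrum left by the best linear approximation, which is routinely measured in identification [19]. By (20), one such spectrum bounds the closed-loop NLM of every regular linear controller from below, whatever its gain and order.

### C. Comparison of linear and nonlinear control in an example

Let $a\in\mathbb R$ and $0\le b\le1$ be known. In this example, subscripts denote components. Consider

$$
p=Fz(\xi)=\begin{bmatrix}ax_1+bx_1x_2+u_1\\u_2\end{bmatrix},\qquad y=x,
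$$

on the operation set $|x_1|,|x_2|,|u_2|\le1$, $|u_1|\le|a|+2$. The plant is unstable for $|a|>1$. Assumption 1 holds because $\|x\|_\tau\le\|p\|_\tau+\|d\|_\tau$ and $|u|\le|p|+(|a|+b)|x|$. We show that, for every $a$,

$$
\Phi_{\rm nl}=0,\qquad\Phi_{\rm lin}=b/\sqrt2 .
$$

The filter $k=p$ gives the first value. The linear filter $k=(ax_1+u_1,u_2)$ leaves an error of modulus $b|x_1x_2|\le b|x|/\sqrt2$. Hence $\Phi_{\rm lin}\le b/\sqrt2$.

For the reverse inequality, define a Markov chain on $\{\pm1\}^2$. Let $x_1(t+1)$ have conditional mean $bx_1(t)x_2(t)$, and let $x_2(t+1)$ be an independent fair sign. The uniform distribution is stationary. With $\nu(t)=x_1(t+1)-bx_1(t)x_2(t)$, the inputs $u_1(t)=\nu(t)-ax_1(t)$ and $u_2(t)=x_2(t+1)$ generate this chain within $\mathbb P$.

The measurements up to time zero are linear combinations of $x_1(s)$, $\nu(s)$ and $x_2(s+1)$ with $s\le0$. The product $x_1(0)x_2(0)$ is orthogonal to all of these:

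- to $\nu(0)$ and $x_2(1)$, because they have conditional mean zero given $x(0)$;
- to $x_2(0)$, because $\mathbb E\,x_1(0)=0$;
- to the remaining ones, because $x_2(0)$ is a fair sign independent of them and of $x_1(0)$.

Since $p_1(0)=\nu(0)+bx_1(0)x_2(0)$, the right-hand side of (19) is at least $b^2$. With $\mathbb E|p(0)|^2=2$, we obtain $\Phi_{\rm lin}\ge b/\sqrt2$.

## VII. Conclusions

Under Assumption 1, the least relative distance between the closed loop of an unidentified polynomial plant and an admissible linear model is the limit of a sequence of SDPs. This holds for regular linear controllers and for regular nonlinear controllers with the sign condition (6), without open-loop stability. For square minimum-phase plants, the limit is the least closed-loop NLM over controllers and models together. For linear controllers, it equals a worst-case prediction error.

Several questions remain open. Theorem 8 bounds the memory of the controller, but we have no bound on the SOS degree, and the SDPs grow quickly with $n$. A limit equal to one does not decide whether mere stabilization is possible. Nonsmooth controllers are not covered. For non-square performance outputs, the joint optimum over model and linear controller is determined only within a factor of three.
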